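# Non-stationary bandits with few random bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic bandit with $K$ arms and horizon $T$ whose gaps are stable on each of $M$ segments, while the highest mean may move by $B$ at every round. Deterministic algorithms pay $TB$ for this drift, and fully randomised ones pay nothing. We determine what happens in between, at every finite horizon. With $r$ random bits, the minimax expected regret is $\sqrt{KMT}+2^{-r}TB$ up to logarithmic factors. For high-probability guarantees we find a dichotomy. Without change points, $\log_2K+O(\log\log T)$ bits give near-optimal regret under any drift, and polylogarithmic regret for constant gaps. If a single change point is allowed, about $\frac12\log_2T$ bits are needed. The main tool is a gap estimator that no drift can mislead on more than $O(\log T)$ values of the seed.

## 1 Introduction

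In a multi-armed bandit problem, a learner pulls one of $K$ arms at each of $T$ rounds and sees only the reward of that arm. When the mean $\mu_k(t)$ of arm $k$ depends on time, the natural benchmark is the highest mean $\mu^*(t)$. The regret is then the sum of the gaps $\Delta_k(t)=\mu^*(t)-\mu_k(t)$ of the pulled arms. If the means are constant on each of $M$ segments, the optimal regret is $\sqrt{KMT}$ up to logarithms (Auer et al., 2002; see also Garivier and Moulines, 2011).

Manegueu, Carpentier and Yu (2021) moved the stationarity assumption from the means to the gaps. In their model each gap is stable up to a constant factor on each segment, and $\mu^*$ may drift at all times, by at most $B^*$ over $K$ rounds. Their algorithm is deterministic, and their bound is of order $\sqrt{KMT}\log T+TB^*$.

For a deterministic learner, some cost of drift is unavoidable: $\mu^*$ can rise exactly when a bad arm is pulled. This is observed by Krishnamurthy et al. (2018) and, for best-arm identification, by Zierahn et al. (2026). Randomised algorithms are insensitive to a common drift (Auer et al., 2002; Allesiardo et al., 2017; Suk and Kpotufe, 2022), but they draw fresh randomness throughout the game. The argument of Newman (1991) reduces this to a seed of $O(\log T)$ bits; see Bubeck et al. (2020) for such a reduction in a bandit problem. It leaves open what shorter seeds can achieve.

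In this paper we ask *how fast the drift term disappears as the learner is given random bits*. The environment knows the algorithm but not the bits. Ignoring logarithmic factors in the regret, our answers are as follows.

**Result a)** With $r$ bits, the minimax expected regret is
$$\sqrt{KMT}+2^{-r}\,TB,$$
where $B$ bounds the one-step drift. Each bit halves the cost of the drift, and no power of $K$ multiplies it. Hence $\frac12\log_2\big(B^2T/(KM)\big)$ bits are necessary and sufficient to remove it, up to $O(\log\log T)$.

**Result b)** If there is no change point, then
$$\log_2(K/p)+2\log_2\log_2T+O(1)$$
bits give regret $\sqrt{KT}$ with probability $1-p-1/T$, under arbitrary drift. For constant gaps the regret is polylogarithmic in $T$. For fixed $K$ and $p$, this seed is exponentially shorter than the generic one.

**Result c)** The saving in b) is lost as soon as one change point is allowed: the term $2^{-r}TB$ can then be forced with probability $1/2$. It is also lost if the seed only fixes the order of exploration, as in a shuffled round robin. Such policies pay $2^{-r/2}TB$ with constant probability, whatever pseudo-random generator they use.

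The upper bounds rest on one observation. Suppose that two arms are compared on pairs of consecutive rounds, in an order given by a sign vector $S$. The bias of the comparison is the correlation of the drift with $S$. The learner cannot measure this correlation, but it can measure the correlation of the drift with any nearly orthogonal vector. We therefore let $S$ encode what the learner has seen earlier. To bias one value of the seed, the drift must then write that seed's observations into the rewards, where the learner would read them under every other value of the seed. Only one seed is ever run, yet these counterfactual messages protect almost all of them.

Section 2 gives the setting, Section 3 the algorithm **FrugalBandits**, and Section 4 the upper and lower bounds. Section 5 treats several models, and Section 6 discusses related ideas and limitations. All proofs, and the simpler algorithm behind Result b), are in the appendix.

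## 2 Setting

Let $2\le K\le T$. At round $t\in[T]$, the learner pulls $k_t\in[K]$ and observes $X_{k_t,t}$. We write $c,C$ for positive absolute constants whose values may change between lines, and we set
$$\lambda=\lceil\log_2T\rceil,\qquad q=\text{the smallest prime}\ge48\lambda^2,\qquad\kappa=\frac1{512\,q\lambda}.$$
By Bertrand's postulate, $q\le96\lambda^2$.

**Assumption 1 (Rewards).** The variables $X_{k,t}$ are independent, lie in $[0,1]$, and have means $\mu_k(t)$.

**Goal: regret minimization with a short seed.** The regret is $R_T=\sum_{t\le T}\Delta_{k_t}(t)$. An *$N$-seed policy* is a list $\pi_1,\dots,\pi_N$ of deterministic policies. The environment is chosen with knowledge of the list. A seed $i\in[N]$ is then drawn from a law $\nu$, independently of the rewards, and $\pi_i$ is run. We write $\mathbb P_i$ for the probability given the seed $i$, and $\|\nu\|_\infty=\max_i\nu(i)$. Having $r$ random bits means that $N=2^r$ and $\nu$ is uniform. We assume $N\le T$ throughout; Corollary 4 shows that more seeds do not improve the rate.

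**The non-stationary environment.** The set $[T]$ is partitioned into at most $M$ unknown intervals, called *segments*.

**Assumption 2 (Drift).** For some $B\in[0,1]$, we have $|\mu^*(t+1)-\mu^*(t)|\le B$ whenever $t$ and $t+1$ lie in the same segment.

This is no restriction when $B=1$. For a segment $I$, which will be clear from the context, write
$$\delta_k=\min_{t\in I}\Delta_k(t),\qquad\omega_k=\max_{t\in I}\Delta_k(t)-\delta_k.$$
On each segment we fix an arm $k^*$ with $\delta_{k^*}=0$.

**Assumption 3 (Stable gaps).** On each segment, $\omega_k\le\kappa\delta_k+\sqrt{KM/T}$ for all $k$.

Let $\mathcal E(M,B)$ be the class of environments satisfying Assumptions 1–3.

Assumption 3 differs in two ways from the gap assumption of Manegueu et al. (2021). First, they use $B^*$ both as a drift bound and as a tolerance for small gaps, and we separate these roles. Second, their ratio $2^{1/4}$ is replaced by the stricter $1+\kappa$. For piecewise monotone gaps, this costs only a polylogarithmic factor in $M$ (Section 5.3).

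## 3 Algorithm

**FrugalBandits** takes $K,T,M,N$ and the seed as inputs. It does not know $B$ or $\nu$. Time is grouped into *slots*, where slot $u$ consists of rounds $2u-1$ and $2u$. For vectors of length $n$ we write $\langle g,h\rangle=\frac1n\sum_ug(u)h(u)$. Ties are broken by fixed rules.

**Estimation of the gaps.** The routine $\mathrm{Test}_\ell(a,a')$ estimates $\theta=\delta_{a'}-\delta_a$ at a resolution $\epsilon=\epsilon_\ell=2^{-\ell}\ge T^{-1/2}$. For a large absolute integer $C_0$, set
$$\eta=4\epsilon,\qquad\tau=q\eta,\qquad n_1=C_0\lambda\epsilon^{-2},\qquad n_2=C_0\lambda^5\epsilon^{-2}.$$
Assign to the seeds distinct polynomials of degree less than $\lambda$ over $\mathbb F_q$, which is possible since $q^\lambda\ge N$. Let $G_i\subset\mathbb F_q^2$ be the graph of the polynomial of seed $i$. Then $|G_i|=q$, and $|G_i\cap G_j|\le\lambda$ for $i\ne j$.

A *message* is an element $m=(j,y)$ of
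$$\mathcal M=[N]\times\big(\epsilon\mathbb Z\cap[-1,1]\big)^{\mathbb F_q^2},$$
and $j$ is its *label*. We fix, once and for all, vectors $S_m\in\{-1,1\}^{n_2}$ such that
$$|\langle S_m,S_{m'}\rangle|\le\epsilon\quad\text{for all }m\ne m',\tag{1}$$
$$\#\{m:|\langle g,S_m\rangle|\ge\epsilon\}<4\epsilon^{-2}\quad\text{for all }g\in[-1,1]^{n_2}.\tag{2}$$
They exist by Proposition 8, and the environment knows them.

> **Algorithm 1: $\mathrm{Test}_\ell(a,a')$ with seed $i$**
>
> 1. *View.* Use one block of $n_1$ slots for each $x\in\{\circ\}\cup\mathbb F_q^2$, in a fixed order. Throughout block $x$, pull $a'$ if $x\in G_i$ and $a$ otherwise. Let $Y_x$ be the average reward of the block. For $x\in\mathbb F_q^2$, round $Y_x-Y_\circ$ to the nearest point $y^0_x$ of $\epsilon\mathbb Z$. Set $m_0=(i,y^0)$.
> 2. *Comparison.* In the $u$-th of the next $n_2$ slots, pull $(a,a')$ if $S_{m_0}(u)=1$ and $(a',a)$ otherwise. Let $Z(u)$ be the first reward minus the second. Set $\hat c_m=\langle Z,S_m\rangle$ for all $m\in\mathcal M$.
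> 3. *Vote.* The *direct vote* has value $\hat c_{m_0}$ and weight $1$. Each message $m=(j,y)\ne m_0$ with $|\hat c_m|\ge\eta$ votes for the median of $(y_x-y^0_x)_{x\in G_i}$ with weight $e^{-\hat H(m)}$, where
> $$\hat H(m)=\frac{(\tau-|\hat c_m|)_+}{\eta}+\frac1q\sum_{x\in\mathbb F_q^2\setminus G_i}\Big(1\wedge\frac{|y_x-y^0_x|}{\tau}\Big).$$
> 4. Return a weighted median of the votes.

A message has a large weight if the drift is correlated with its sign vector and if it agrees with the learner's own view outside $G_i$. On $G_i$, it reports what the learner would have seen by pulling $a$ instead of $a'$. The test uses $\Lambda_04^\ell$ slots, where $\Lambda_0=C_0((q^2+1)\lambda+\lambda^5)\le C\lambda^5$. These slots need not be adjacent.

The routine $\mathrm{Duel}_\ell(a,a')$ runs $\mathrm{Test}_0(a,a'),\dots,\mathrm{Test}_\ell(a,a')$ and obtains $\hat\theta_0,\dots,\hat\theta_\ell$. It sets $\tilde\theta_0=\hat\theta_0$. For $\ell'\ge1$, it lets $\tilde\theta_{\ell'}$ be the point nearest to $\hat\theta_{\ell'}$ within distance $24q\epsilon_{\ell'}$ of $\tilde\theta_{\ell'-1}$. It returns $\tilde\theta_\ell$ and uses at most $2\Lambda_04^\ell$ slots.

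**Construction of the timetable.** The estimator works only if all seeds run it on the same slots, although they may compare different arms. We therefore fix the timetable in advance.

Let $\Lambda=10\lambda\Lambda_0$, and let $J$ be the largest integer with $4^JKM\Lambda\le T$. If $J<1$, the algorithm always pulls arm $1$. Otherwise it uses *levels* $\ell=0,\dots,J$.

*Track* $\ell$ consists of the slots whose index is an odd multiple of $2^{J-\ell}$. The *frames* of level $\ell$ are the consecutive groups of $F_\ell=\Lambda2^{J+\ell+2}$ slots. Frames of different levels are nested, and the second half of a level-$\ell$ frame contains $\Lambda4^\ell$ slots of track $\ell$.

**Leaders and rejections.** Each level repeatedly runs a knockout tournament on a fixed binary tree with leaves $[K]$ and height $\lceil\log_2K\rceil$. One match is played per frame, in a fixed bottom-up order, so a tournament lasts $K-1$ frames. Its winner is the *leader* of every frame of the next tournament at that level. During the first tournament the leader is arm $1$. We also place before time $1$ a fictitious frame of each level, with leader $1$ and no rejections.

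The *watch list* of a level-$\ell$ frame has four entries for each level $\ell'>\ell$, repetitions allowed. If $\Phi'$ is the level-$\ell'$ frame containing it, these are the two contestants of $\Phi'$, the leader of $\Phi'$, and the leader of the frame preceding $\Phi'$.

In its second half, a level-$\ell$ frame runs the following duels, in a fixed order, on the first slots of track $\ell$:

- The *match* is $\mathrm{Duel}_\ell(a,a')$ between the two contestants. Arm $a$ wins if the output is nonnegative, and $a'$ wins otherwise.
- For each entry $k$ of the watch list, there is a *check* $\mathrm{Duel}_\ell(\text{leader},k)$. The frame *rejects* $k$ if the output exceeds $10\Gamma_\ell$, where $\Gamma_\ell=64q\lambda\epsilon_\ell$.

There are at most $4J+1\le5\lambda$ duels, so they fit. Slots used by no duel are *free*. Let $\Phi_\ell(t)$ be the level-$\ell$ frame preceding the one that contains round $t$.

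> **Algorithm 2: FrugalBandits**
>
> At each round $t$:
> 1. If $t$ belongs to a duel of some level $\ell$, let $k$ be the arm requested by that duel. If the slot is free, set $\ell=J$ and let $k$ be the leader of $\Phi_J(t)$.
> 2. For $\ell'=\ell-1,\dots,0$, apply *filter* $\ell'$: if $\Phi_{\ell'}(t)$ rejects $k$, replace $k$ by the leader of $\Phi_{\ell'}(t)$.
> 3. Pull $k$ and pass the reward to the duel, if there is one.

An arm *forfeits* a duel if a filter replaces it in one of that duel's requests. The output of $\mathrm{Duel}_\ell(a,a')$ is overwritten by $-\infty$ if $a$ forfeits, and by $+\infty$ if only $a'$ does.

## 4 Regret Analysis

Our first result bounds the damage that the drift can do to all seeds together.

**Theorem 1.** *For every environment in $\mathcal E(M,B)$, there are numbers $z_1,\dots,z_N\ge0$ with*
$$\sum_{i=1}^Nz_i\le C\lambda^6\,TB$$
*such that FrugalBandits satisfies, for every seed $i$,*
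$$\mathbb P_i\big(R_T\le C\lambda^7\sqrt{KMT}+z_i\big)\ge1-1/T.$$
*In particular, for every seed law $\nu$,*
$$\mathbb ER_T\le C\lambda^7\sqrt{KMT}+C\lambda^6\,\|\nu\|_\infty\,TB.$$

The proof is in Appendix B. Up to logarithms, the drift costs the whole list no more than it costs a single deterministic policy. The seed need not be uniform, since only its min-entropy enters the bound.

Without change points, the damage can be confined to very few seeds.

**Theorem 2.** *The $N$-seed policy of Appendix C has the following property. In every environment of $\mathcal E(1,1)$, all but $CK\lambda^2$ seeds $i$ satisfy*
$$\mathbb P_i\big(R_T\le C\lambda^{9/2}\sqrt{KT}\big)\ge1-1/T.$$
*If the gaps are constant, with smallest positive value $\Delta_{\min}$, then on the same event $R_T\le CK\lambda^9/\Delta_{\min}$.*

Taking $N\ge CK\lambda^2/p$ gives Result b), provided $N\le T$.

**Optimality.** With two arms, call a policy *pre-scheduled* if each $\pi_i$ follows a fixed sequence of arms up to some time and then pulls a single arm until the end. That time and that arm may depend on the observed rewards in any way. Successive elimination with a shuffled round robin (Allesiardo et al., 2017) is an example.

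**Theorem 3.** *Let $B\in(0,1]$ and fix an $N$-seed policy. There are environments with non-random rewards and piecewise constant gaps that achieve each of the following.*

1. *For any given seed, the environment is in $\mathcal E(1,B)$ and this seed has $R_T\ge TB/8$.*
2. *For any given integer $1\le n\le(N+1)/2$, the environment is in $\mathcal E(2,B)$ and at least $n$ seeds have $R_T\ge TB/(16n)$.*
3. *If $K=2$ and the policy is pre-scheduled, the environment is in $\mathcal E(1,B)$ and at least $N/8$ seeds have $R_T\ge TB/\big(6\sqrt{N\log(8T)}\big)$.*

*In all of them, $\mu^*$ stays in an interval of length $B$. In parts 1 and 3 the gaps are constant.*

The proof is in Appendix D. Part 1 is the known argument against deterministic learners. Part 2 shows that Theorem 1 is sharp at every rank up to the median, since the $n$-th largest $z_i$ is at most $C\lambda^6TB/n$. With $n=\lceil N/2\rceil$, it also shows that Theorem 2 cannot be extended to $M=2$.

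The following table gives the number of bits needed for regret $\sqrt T\,\mathrm{polylog}(T)$ when $K=2$, $B=1$ and $M$ is fixed. Entries are up to an additive $O(\log\log T)$.

| | In expectation | With probability $0.9$ |
|---|---|---|
| $M=1$ | $\frac12\log_2T$ | $O(\log\log T)$ |
| $M\ge2$ | $\frac12\log_2T$ | $\frac12\log_2T$ |
| $M=1$, pre-scheduled | at least $\log_2T$ | at least $\log_2T$ |

## 5 Consequences in several models

We revisit three examples of Manegueu et al. (2021), now imposing the structure on the gaps only. Throughout this section, Assumption 1 holds, $\mu^*$ moves by at most $B$ per round, and the learner has $r$ bits. The proofs are in Appendix E.

### 5.1 Switching gaps

**Corollary 4.** *Let $KM\le T$, and consider the environments whose gaps are constant on each of at most $M$ segments, with the drift bound required only inside segments. The minimax expected regret $R^*$ over policies with $r$ bits satisfies*
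$$c\big(\sqrt{KMT}+2^{-r}TB\big)\le R^*\le C\lambda^7\big(\sqrt{KMT}+2^{-r}TB\big).$$
*The same holds over $\mathcal E(M,B)$. The lower bound $c\sqrt{KMT}$ also holds with unlimited randomness.*

### 5.2 Smooth gaps

**Corollary 5.** *Suppose that $|\Delta_k(t)-\Delta_k(t')|\le(|t-t'|/T)^\alpha$ for some $\alpha\in(0,1]$ and all $k,t,t'$. FrugalBandits with $M=\lceil(T/K)^{1/(2\alpha+1)}\rceil$ satisfies*
$$\mathbb ER_T\le C\lambda^7K^{\frac\alpha{2\alpha+1}}T^{\frac{\alpha+1}{2\alpha+1}}+C\lambda^62^{-r}TB.$$

**Remark 1.** Up to logarithms, the first term is the minimax rate with unlimited randomness (Suk, 2024), and the second is necessary by part 1 of Theorem 3. Under arbitrary drift, this rate thus takes $\frac\alpha{2\alpha+1}\log_2(T/K)$ bits, up to $O(\log\log T)$.

### 5.3 Gaps with few monotone pieces

**Corollary 6.** *Suppose that each gap is monotone on each of $\upsilon$ intervals partitioning $[T]$, which may depend on the arm. FrugalBandits with $M=K\upsilon(1+\lambda/\kappa)$ satisfies*
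$$\mathbb ER_T\le C\lambda^9K\sqrt{\upsilon T}+C\lambda^62^{-r}TB.$$

## 6 Discussion

**Origin of the ideas.** The sets $G_i$ are those of Kautz and Singleton (1964). Each seed can evaluate the bias of the others but not its own, as in hat-guessing games (Butler et al., 2008). The vote is an exponentially weighted leave-one-out predictor, and its logarithmic number of errors parallels the one-inclusion bound of Haussler et al. (1994). List decoding is used to shorten shared keys for adversarial channels by Langberg (2004). Noisy knockout tournaments go back at least to Feige et al. (1994), and part 3 of Theorem 3 is related to the accidental bias of Efron (1971). We have not seen, in this literature, a design that encodes the learner's view so that the drift must transmit it.

**Limitations.** The algorithm needs an upper bound on $M$, and we have not optimised the logarithms. It is not computationally efficient: the vectors $S_m$ are non-explicit, and a test enumerates $\exp(O(\lambda^5))$ messages. The lower bounds use non-random rewards, which Assumption 1 allows. They need not hold if the noise is known to be non-degenerate, because the learner could then extract randomness from it.

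**Open questions.** We do not know whether a number of bits independent of $T$ suffices in Theorem 2. We also do not know whether Theorem 1 holds with a constant in place of $\kappa$.

## Appendix A: Analysis of the gap estimator

**Proposition 7.** *Fix $\epsilon=\epsilon_\ell\ge T^{-1/2}$ and $\Lambda_04^\ell$ slots inside one segment. There is a set $\mathcal F\subset[N]$ of exceptional seeds, determined by the values of $\mu^*$ on these slots, with the following properties.*

1. *$|\mathcal F|\le24e^6\lambda$, and $\mathcal F=\emptyset$ if $B<2q\epsilon$.*
2. *For every $i\notin\mathcal F$ and all arms $a,a'$ with $\omega_a\vee\omega_{a'}\le\epsilon$, the output of $\mathrm{Test}_\ell(a,a')$ on these slots is within $8q\epsilon$ of $\theta=\delta_{a'}-\delta_a$ with probability at least $1-T^{-2}$.*

The set $\mathcal F$ does not depend on the pair of arms. This is what lets different seeds compare different arms on the same slots.

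We construct the sign vectors in A.1, define $\mathcal F$ in A.2, control the noise in A.3, and count the votes in A.4. Since $\log|\mathcal M|\le\log T+q^2\log(3\sqrt T)\le C\lambda^5$, we can choose $C_0$ so that
$$n_2\epsilon^2\ge4\log(2|\mathcal M|),\qquad2(q^2+1)e^{-4n_1\epsilon^2}+2|\mathcal M|e^{-n_2\epsilon^2/2}\le T^{-2}.\tag{3}$$

### A.1 The sign vectors

**Proposition 8.** *There are vectors $(S_m)$ satisfying (1) and (2).*

*Proof.* Draw all signs independently and uniformly. By Hoeffding's inequality and (3), property (1) fails with probability at most $|\mathcal M|^2e^{-n_2\epsilon^2/2}\le1/4$.

Let $L=4\epsilon^{-2}$. If (2) fails, there are $L$ distinct messages, signs $\sigma_m$ and a vector $g\in[-1,1]^{n_2}$ with $\sum_m\sigma_m\langle g,S_m\rangle\ge L\epsilon$. By linearity we may take $g\in\{-1,1\}^{n_2}$. Each such choice has probability at most $e^{-n_2L\epsilon^2/2}=e^{-2n_2}$. By (3), there are at most $2^{n_2}(2|\mathcal M|)^L\le(2e)^{n_2}$ choices. So (2) fails with probability at most $(2/e)^{n_2}<3/4$. ∎

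### A.2 Few exceptional seeds

Let $\beta_x$ be the average of $\mu^*$ on block $x$ minus its average on block $\circ$. Let $g(u)=\mu^*(t)-\mu^*(t+1)$, where $(t,t+1)$ is the $u$-th slot of the comparison step. Put $c_m=\langle g,S_m\rangle$, so that $|c_m|\le B$. For $m=(j,y)$, define
$$H(m)=\frac{(\tau-|c_m|)_+}{\eta}+\frac1q\sum_{x\in\mathbb F_q^2}\Big(1\wedge\frac{|y_x-\beta_x|}{\tau}\Big),\qquad E_m=\{x:|y_x-\beta_x|\ge\tau\}.$$
Let $\mathcal H=\{m:H(m)\le6\lambda\}$. Every $m\in\mathcal H$ satisfies
$$|c_m|\ge(q-6\lambda)\eta\ge2q\epsilon,\qquad|E_m|\le6\lambda q.\tag{4}$$

Say that $m$ *concerns* seed $i$ if its label is $i$ or if $|E_m\cap G_i|\ge q/2$. For $m\in\mathcal H$, fewer than $24\lambda$ seeds satisfy the second condition. Otherwise, inclusion–exclusion over $24\lambda$ of them would give
$$|E_m|\ge24\lambda\cdot\frac q2-\binom{24\lambda}2\lambda>12\lambda q-288\lambda^3\ge6\lambda q,$$
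contradicting (4). Thus each $m\in\mathcal H$ concerns at most $24\lambda$ seeds. Define
$$W=\sum_{m\in\mathcal H}e^{-H(m)},\qquad W_i=\sum_{m\in\mathcal H\text{ concerning }i}e^{-H(m)},\qquad\mathcal F=\{i:W_i>e^{-6}W\}.$$
Since $\sum_iW_i\le24\lambda W$, we have $|\mathcal F|\le24e^6\lambda$. If $B<2q\epsilon$, then $\mathcal H$ is empty by (4), and so is $\mathcal F$. This proves part 1.

### A.3 The high probability event

Fix $i$, $a$ and $a'$ as in part 2. On the segment, the gaps of $a$ and $a'$ exceed $\delta_a$ and $\delta_{a'}$ by amounts in $[0,\epsilon]$. Therefore
$$\big|\mathbb E(Y_x-Y_\circ)-\beta_x+\theta\mathbf 1\{x\in G_i\}\big|\le\epsilon,\qquad\big|\mathbb E[Z(u)\mid m_0]-g(u)-\theta S_{m_0}(u)\big|\le\epsilon.$$
Given $m_0$, the $Z(u)$ are independent and lie in $[-1,1]$. By Hoeffding's inequality and (3), with probability at least $1-T^{-2}$, each $Y_x$ is within $\epsilon$ of its mean and each $\hat c_m$ is within $\epsilon$ of its conditional mean.

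On this event, using (1), $|\theta|\le1$ and the rounding error of at most $\epsilon/2$,
$$\big|y^0_x-\beta_x+\theta\mathbf 1\{x\in G_i\}\big|\le\eta\quad\text{for all }x,\tag{5}$$
$$|\hat c_{m_0}-c_{m_0}-\theta|\le2\epsilon,\qquad|\hat c_m-c_m|\le3\epsilon\quad\text{for all }m\ne m_0.\tag{6}$$
The rest of the proof takes place on this event.

### A.4 Counting the votes

**Step 1: the weights.** Let $m\ne m_0$. Replacing $c_m$ by $\hat c_m$ changes $H(m)$ by at most $1$. Dropping the $q$ terms with $x\in G_i$ lowers it by at most $1$. By (5), replacing $\beta_x$ by $y^0_x$ in the other terms changes it by at most $q^{-1}q^2\eta/\tau=1$. Hence
$$H(m)-3\le\hat H(m)\le H(m)+2.\tag{7}$$
By (6), every voting message has $|c_m|\ge\epsilon$, so by (2) there are at most $4T$ of them. By (4) and (6), every message in $\mathcal H\setminus\{m_0\}$ votes.

**Step 2: the messages.** Call a vote *correct* if it is within $\tau+\eta$ of $\theta$. Suppose that $m\in\mathcal H$ does not concern $i$. Then $m\ne m_0$, and $|y_x-\beta_x|<\tau$ for more than half of the $x\in G_i$. By (5), its vote is correct. Since $i\notin\mathcal F$, (7) shows that the correct messages have total weight at least
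$$e^{-2}(W-W_i)\ge0.13\,W.$$
An incorrect message either belongs to $\mathcal H$ and concerns $i$, or lies outside $\mathcal H$. As $T\le2^\lambda$, the incorrect messages have total weight at most
$$e^3W_i+4Te^{3-6\lambda}\le0.05\,W+1/2.$$

**Step 3: the direct vote.** If the direct vote is correct, its weight $1$ gives the correct votes a strict majority.

If it is incorrect, then $|c_{m_0}|\ge\tau$ by (6). By (5), it follows that $H(m_0)\le q^{-1}(q^2\eta/\tau+q)=2$. The message $m_0$ thus lies in $\mathcal H$ and concerns $i$, so $W_i\ge e^{-2}$. Since $i\notin\mathcal F$, we get $W\ge e^4$. Then $0.13\,W>0.05\,W+3/2$, and the correct votes again have a strict majority.

In both cases the weighted median is within $\tau+\eta\le8q\epsilon$ of $\theta$. This proves Proposition 7. ∎

## Appendix B: Proof of Theorem 1

If $J<1$, then $R_T\le T\le2\sqrt{KM\Lambda T}$ and we take $z_i=0$. So assume $J\ge1$. The definition of $J$ gives
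$$\sqrt{KM\Lambda/T}\le\epsilon_J<2\sqrt{KM\Lambda/T}.\tag{8}$$
In B.1 we show that duels are accurate for all but a few seeds. In B.2 and B.3 we show that good arms pass the filters and bad arms do not. We sum the regret in B.4.

### B.1 Accurate duels and clean frames

The *ideal output* of a test or duel is the output it would compute from the table $(X_{k,t})$ if none of its requests were replaced. It equals the actual output when neither arm forfeits.

The slots of each test are fixed in advance, so each test lying in one segment has a deterministic exceptional set. Fix a seed $i$. Let $\xi_i$ be the event that the conclusion of Proposition 7 holds for the ideal output of every such test for which $i$ is not exceptional and $\omega_a\vee\omega_{a'}\le\epsilon$. The arms of a test are determined before its first round, and there are at most $T$ tests. Conditioning on the past and taking a union bound gives $\mathbb P_i(\xi_i)\ge1-1/T$.

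Call a level-$\ell$ duel lying in one segment *accurate* if its ideal output satisfies
$$|\tilde\theta_\ell-\theta|\le\frac1\lambda\Big(\Gamma_\ell+\frac{\delta_a\vee\delta_{a'}}8\Big).\tag{9}$$
Call a frame *clean* if it lies in one segment and all duels of the frame and of its subframes are accurate.

**Proposition 9.** *For each level-$\ell$ frame $\Phi$ lying in one segment, there is a deterministic set $\mathcal F(\Phi)$ of at most $C\lambda^32^\ell B/q$ seeds such that $\Phi$ is clean on $\xi_i$ for all $i\notin\mathcal F(\Phi)$.*

*Proof.* Let $\mathcal F(\Phi)$ be the union of the exceptional sets of all tests of $\Phi$ and of its subframes. There are $2^{\ell-\ell'}$ frames of level $\ell'$ in $\Phi$. Each runs at most $C\lambda^2$ tests, whose exceptional sets are all empty unless $2^{-\ell'}\le B/(2q)$. Therefore
$$|\mathcal F(\Phi)|\le C\lambda^3\sum_{\ell':\,2^{-\ell'}\le B/(2q)}2^{\ell-\ell'}\le C\lambda^32^\ell B/q.$$

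Let $i\notin\mathcal F(\Phi)$, and consider on $\xi_i$ one of these duels, of level $\ell'$. Put $\omega=\omega_a\vee\omega_{a'}\le1$, and let $s$ be the largest index in $\{0,\dots,\ell'\}$ with $\epsilon_s\ge\omega$. The tests with indices $0,\dots,s$ satisfy the conclusion of Proposition 7. Their consecutive outputs are therefore close enough that no clipping occurs, and $\tilde\theta_s=\hat\theta_s$. Later steps move the estimate by at most $24q\epsilon_s$ in total, so the final error is at most $32q\epsilon_s$. By Assumption 3 and (8),
$$\epsilon_s\le\epsilon_{\ell'}\vee2\omega\le2\epsilon_{\ell'}+2\kappa(\delta_a\vee\delta_{a'}).$$
Since $64q\kappa=1/(8\lambda)$, this gives (9). ∎

### B.2 No spurious rejection

**Proposition 10.** *In a clean frame of level $\ell$, an arm $k$ with $\delta_k\le8\Gamma_\ell$ forfeits no duel of the frame and is not rejected.*

*Proof.* We use induction on $\ell$. The duels take place in the second half of the frame. At those rounds, each $\Phi_{\ell'}(t)$ with $\ell'<\ell$ is a subframe, and is therefore clean. Since $\Gamma_\ell\le\Gamma_{\ell'}$, none of them rejects $k$. So $k$ does not forfeit. For $\ell=0$ there are no filters and this is immediate.

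In a check of $k$, either the leader forfeits and the output is $-\infty$, or the output is ideal. In the second case, (9) bounds it by $\frac98\delta_k+\Gamma_\ell\le10\Gamma_\ell$. ∎

### B.3 Low gaps of the pulled arms

Call a round $t$ *$\ell$-interior* if its segment contains all integers within distance $4KF_\ell$ of $t$. For such a round, the following level-$\ell$ frames are *critical*:

- the frame containing $t$;
- the frame $\Phi_\ell(t)$;
- in the tournament that elected the leader of $\Phi_\ell(t)$, the frames of the matches on the path from leaf $k^*$ to the root.

There are at most $\lambda+2$ critical frames, and they do not depend on the seed. They are among the $2K-1$ consecutive frames ending with the one that contains $t$, so they all lie in the segment of $t$.

**Proposition 11.** *Let $\ell<J$, and let $t$ be an $\ell$-interior round outside tracks $0,\dots,\ell$. If its critical frames are clean, then $\Delta_{k_t}(t)\le18\Gamma_\ell$.*

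*Proof.* **Step 1: the leader is good.** Follow the path of $k^*$. Suppose that the contestant arriving along this path has $\delta$-value $d\le8\Gamma_\ell$. By Proposition 10, it does not forfeit. If its opponent has value $d'>d$ and wins, then the output was ideal and its error was at least $d'-d$. By (9),
$$d'\le\frac{d+\Gamma_\ell/\lambda}{1-1/(8\lambda)}.$$
We start from $d=0$. After $h\le\lambda$ matches, the value is thus at most $(h\Gamma_\ell/\lambda)(1-\frac1{8\lambda})^{-h}\le\frac87\Gamma_\ell$. So the leader $a$ of $\Phi_\ell(t)$ has $\delta_a\le\frac87\Gamma_\ell$.

**Step 2: the arm entering filter $\ell$ is watched.** Round $t$ is free or belongs to a duel of level above $\ell$, so filter $\ell$ is applied. Let $k$ be the arm entering it. There are two cases.

- The arm $k$ was requested by a duel of a frame $\Phi'$ of level above $\ell$. Then $t$ is in the second half of $\Phi'$, so $\Phi_\ell(t)\subset\Phi'$. The watch list of $\Phi_\ell(t)$ contains the contestants, the leader and the watch list of $\Phi'$, so it contains $k$.
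- The arm $k$ is the leader of $\Phi_{\ell'}(t)$ for some $\ell'>\ell$. Then $\Phi_\ell(t)$ lies in $\Phi_{\ell'}(t)$ or in the next level-$\ell'$ frame, so its watch list again contains $k$.

**Step 3: the arm leaving filter $\ell$ is good.** If $\Phi_\ell(t)$ rejects $k$, it is replaced by $a$. Otherwise consider the check of $k$ in $\Phi_\ell(t)$. The leader does not forfeit, by Proposition 10. Arm $k$ does not forfeit either, since it would then be rejected. So the ideal output is at most $10\Gamma_\ell$. If $\delta_k\ge\delta_a$, then (9) gives
$$\tfrac78\delta_k\le11\Gamma_\ell+\delta_a\le14\Gamma_\ell.$$
In all cases, the arm leaving filter $\ell$ has $\delta$-value at most $16\Gamma_\ell$.

**Step 4: this arm is pulled.** For $\ell'<\ell$, the frame $\Phi_{\ell'}(t)$ lies in one of the first two critical frames, so it is clean. Since $16\Gamma_\ell\le8\Gamma_{\ell'}$, it does not reject the arm, by Proposition 10. Finally, Assumption 3 and (8) give $\Delta_{k_t}(t)\le16(1+\kappa)\Gamma_\ell+\epsilon_\ell\le18\Gamma_\ell$. ∎

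### B.4 Regret analysis

Since $18\Gamma_0\ge1$ and $\Gamma_{\ell-1}=2\Gamma_\ell$,
$$R_T\le18\Gamma_{J-1}T+\sum_{\ell=0}^{J-1}36\Gamma_\ell\cdot\#\{t:\Delta_{k_t}(t)>18\Gamma_\ell\}.$$
Tracks $0,\dots,\ell$ contain at most $2T2^{\ell-J}$ rounds, and at most $8KMF_\ell$ rounds are not $\ell$-interior. Let $U_{i,\ell}$ be the number of $\ell$-interior rounds having a critical frame $\Phi$ with $i\in\mathcal F(\Phi)$. Set $z_i=\sum_{\ell<J}36\Gamma_\ell U_{i,\ell}$, which is deterministic.

By Propositions 9 and 11, on $\xi_i$ we have
$$R_T\le CJ\Gamma_0\big(T2^{-J}+KM\Lambda2^J\big)+z_i\le C\lambda^7\sqrt{KMT}+z_i.$$
The last step uses (8), $J\le\lambda$, $\Gamma_0\le C\lambda^3$ and $\Lambda\le C\lambda^6$. By Proposition 9 again,
$$\sum_iz_i\le\sum_{\ell<J}36\Gamma_\ell\cdot T(\lambda+2)\cdot\frac{C\lambda^32^\ell B}q\le C\lambda^6TB.$$
The bound in expectation follows, since the complement of $\xi_i$ contributes at most $1$. ∎

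## Appendix C: Learning without change points

### C.1 Algorithm

We run successive elimination (Even-Dar et al., 2006) on a fixed timetable. Let $\mathcal A_0=[K]$. Stage $\ell=0,1,\dots$ consists of $K$ consecutive windows of $\Lambda_04^\ell$ slots each. Let $a=\min\mathcal A_\ell$. In window $k$, if $k\in\mathcal A_\ell$, run $\mathrm{Test}_\ell(a,k)$ and call its output $\hat\theta(k)$; otherwise pull $a$. At the end of the stage, set
$$\mathcal A_{\ell+1}=\Big\{k\in\mathcal A_\ell:\hat\theta(k)\le\min_{k'\in\mathcal A_\ell}\hat\theta(k')+16q\epsilon_\ell\Big\}.$$
A stage $\ell\ge1$ starts only if $2K\Lambda_04^{\ell-1}\le T$, and then
$$\epsilon_\ell\ge\sqrt{K\Lambda_0/(2T)}\ge2\sqrt{K/T}.\tag{10}$$
In particular, all the tests are well defined.

### C.2 Proof of Theorem 2

At most $K(\lambda+1)$ windows are completed, so the union of their exceptional sets has at most $CK\lambda^2$ elements. Fix a seed outside this union. With probability at least $1-1/T$, every completed test whose arms satisfy $\omega_a\vee\omega_k\le\epsilon_\ell$ has error at most $8q\epsilon_\ell$. We work on this event.

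We show by induction that, in every stage that starts, $k^*\in\mathcal A_\ell$ and $\delta_k\le64q\epsilon_\ell$ for all $k\in\mathcal A_\ell$. This is clear for $\ell=0$.

If it holds at stage $\ell$, then $\omega_k\le\epsilon_\ell$ for all $k\in\mathcal A_\ell$. This is trivial for $\ell=0$, and otherwise follows from Assumption 3, $64q\kappa\le1/8$ and (10). If the stage is completed, each $\hat\theta(k)$ is therefore within $8q\epsilon_\ell$ of $\delta_k-\delta_a$. Hence $k^*$ survives, and every survivor has $\delta_k\le32q\epsilon_\ell=64q\epsilon_{\ell+1}$. This completes the induction.

Stage $\ell$ thus contributes at most
$$2K\Lambda_04^\ell\cdot65q\epsilon_\ell=130qK\Lambda_02^\ell$$
to the regret. If stage $1$ starts, summing and using (10) gives $R_T\le Cq\sqrt{K\Lambda_0T}\le C\lambda^{9/2}\sqrt{KT}$. Otherwise $T\le2K\Lambda_0$, and $R_T\le T\le\sqrt{2K\Lambda_0T}$.

For constant gaps, the stages with $64q\epsilon_\ell<\Delta_{\min}$ cost nothing. The others cost at most $Cq^2K\Lambda_0/\Delta_{\min}\le CK\lambda^9/\Delta_{\min}$ in total. ∎

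## Appendix D: Proof of Theorem 3

In this appendix all rewards equal their means.

### D.1 Parts 1 and 2

Let $\theta=B/4$ and $h=\lfloor T/n\rfloor\ge T/(2n)$. Consider the two gap vectors $\Delta_k=\theta\mathbf 1\{k\ne1\}$ and $\Delta'_k=\theta\mathbf 1\{k\ne2\}$. We build an environment with constant gaps $\Delta$, over $n$ periods of $h$ rounds, and keep $\mu^*$ in $[\frac12-\theta,\frac12+\theta]$. All means then lie in $[0,1]$.

Suppose that periods $1,\dots,p-1$ have been built, and that distinct seeds $i_1,\dots,i_{p-1}$ have each suffered regret at least $\theta h/2$. Let $V_p$ be the environment that agrees with ours before period $p$, and has gaps $\Delta'$ and $\mu^*=\frac12$ from then on. It belongs to $\mathcal E(2,B)$.

**Case 1.** In $V_p$, at least $n$ seeds pull arm $2$ fewer than $h/2$ times during period $p$. Each of them has regret at least $\theta h/2$ in $V_p$, and we stop with this environment.

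**Case 2.** Otherwise, at least $N-n+1\ge n$ seeds pull arm $2$ at least $h/2$ times during period $p$. Choose one of them, $i_p$, outside $\{i_1,\dots,i_{p-1}\}$, and let $k_t$ be its pulls in $V_p$. On period $p$ of our environment, set
$$\mu^*(t)=\tfrac12-\Delta'_{k_t}+\Delta_{k_t}.$$
By induction on $t$, seed $i_p$ sees the same rewards and makes the same pulls as in $V_p$ until the end of period $p$. It therefore suffers regret at least $\theta h/2$.

If Case 1 never occurs, we set $\mu^*=\frac12$ after period $n$. Either way, we obtain an environment in which $n$ seeds have regret at least $\theta h/2\ge TB/(16n)$. This proves part 2.

For part 1, apply the construction with $n=1$ to the list consisting of the given seed alone. Then $h=T$, and both possible environments have constant gaps. ∎

### D.2 Part 3

Name the arms $\pm1$, and let $s_j\in\{-1,1\}^T$ be the schedule of seed $j$. Set $\rho=\sqrt{2N\log(8T)}$ and $\theta=B/(2\rho+2)$. For independent uniform signs $\sigma,e_1,\dots,e_N$, define
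$$\mu_a(t)=\tfrac12+\theta\Big(\sum_je_js_j(t)+\sigma a\Big).$$
Call $e$ *valid* if $|\sum_je_js_j(t)|\le\rho$ for all $t$. By Hoeffding's inequality, this has probability at least $3/4$. A valid $e$ gives means in $[0,1]$, a constant gap $2\theta$, and a highest mean that stays in an interval of length $B$.

Fix a seed $i$. Let $\Omega_i$ be the event that $e_i=-\sigma$ and that $e$ is valid for both values of $e_i$. It has probability at least $\frac12\cdot\frac12$, and it is invariant under flipping $e_i$ and $\sigma$ together.

On $\Omega_i$, while seed $i$ follows its schedule, it observes $\frac12+\theta\sum_{j\ne i}e_js_j(t)$. This is unchanged by the flip, so the seed makes the same pulls in both environments. Their optimal arms are opposite, so the two regrets sum to $2\theta T$. Hence, with probability at least $1/8$, the vector $e$ is valid and seed $i$ has regret at least $\theta T$.

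Averaging over $i$ yields a valid environment in which at least $N/8$ seeds have regret at least $\theta T\ge TB/(4\rho)$. ∎

## Appendix E: Proofs of the corollaries of Section 5

**Corollary 4.** These environments belong to $\mathcal E(M,B)$, so Theorem 1 gives the upper bound. Part 1 of Theorem 3 gives $R^*\ge2^{-r}TB/8$.

For the other term we use the classical lower bound of Auer et al. (2002, proof of Theorem 5.1). For $h\ge K$, there is a prior on stationary Bernoulli problems under which every randomised policy has expected regret at least $c\sqrt{Kh}$ over $h$ rounds. Drawing from this prior independently on $M$ segments of length at least $h=\lfloor T/M\rfloor$ gives $R^*\ge c\sqrt{KMT}$. ∎

**Corollary 5.** Split $[T]$ into at most $M$ intervals of at most $\lceil T/M\rceil$ rounds. On each of them $\omega_k\le M^{-\alpha}\le\sqrt{KM/T}$, by the choice of $M$. Assumption 3 holds, and Theorem 1 applies. ∎

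**Corollary 6.** Cover $[0,1]$ by the band $[0,T^{-1/2}]$ and the bands
$$\big(T^{-1/2}(1+\kappa)^{s-1},\,T^{-1/2}(1+\kappa)^s\big],\qquad1\le s\le\lambda/\kappa.$$
These suffice because $(1+\kappa)^{1/\kappa}\ge2$. A monotone piece of a gap visits each band during a single interval of time. The common refinement of these intervals over all arms and pieces has at most $M=K\upsilon(1+\lambda/\kappa)\le CK\upsilon\lambda^4$ segments. On each segment every gap stays in one band, so Assumption 3 holds, and Theorem 1 applies. ∎
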